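# The position of the walk interval in the blocked Fixed-Cycle Traffic-Light queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the blocked Fixed-Cycle Traffic-Light queue of Timmerman and Boon, pedestrians may block turning vehicles during the first part of the green period. We ask what happens if this walk interval is moved to a later position in the green period. We consider one shared lane, with pedestrians who cross as a single platoon from the start of the walk interval. For Bernoulli arrivals, all phase lengths and all stable loads, we prove that the usual position gives the stochastically *smallest* overflow queue and yet the *largest* mean delay. We also determine all cases of equality for the mean delay.

We then treat general arrival distributions with finite variance, assuming mixed traffic and a crossing that is occupied throughout the walk interval. The usual position still gives the largest mean delay if all phases are proportionally long and the green time without pedestrians exceeds the demand. For every non-Bernoulli distribution, however, there are phase lengths for which it does not.

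## 1 Introduction

The Fixed-Cycle Traffic-Light (FCTL) queue is the classical model for one lane at a signalized intersection. It was analysed for Bernoulli arrivals in [2, 14] and for general arrivals in [5, 13], see also [3]. Its central quantity is the *overflow queue*, the number of vehicles left at the end of the green period. The mean delay is an increasing affine function of the mean overflow queue [5, 13], and the overflow queue also serves as a basis for choosing signal settings [4].

Timmerman and Boon [17], following a simulation study of Huang et al. [10], added pedestrians to this model. In their blocked FCTL (bFCTL) queue, the green period has two parts. During the first part, which we call the *walk interval*, a turning vehicle has to yield to pedestrians and then holds up all vehicles behind it. The second part is *protected*: no pedestrians cross.

The order of these parts is a design choice. The walk interval could be placed in the middle or at the end of the green period, and pedestrians would still get the same crossing time once per cycle. **Should the pedestrians go first?**

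There are arguments in both directions. At the start of the green period many vehicles are waiting, so each opportunity to depart during the walk interval is likely to be used. For the same reason, a blockage at that moment holds up many vehicles. A late walk interval blocks fewer vehicles, but these then have to wait for the whole red period.

To the best of our knowledge, this question has not been studied for the bFCTL queue or its relatives. The closest work is [17, Section 4.3.2]. It compares two pedestrian profiles numerically, both at the start of the green period, and finds similar overflow queues but different mean delays. Oblakova et al. [15] represent pedestrians by random red and green times. Ito and Nishinari [11] compare the capacities of concurrent and exclusive pedestrian phases in an exclusion process, and Furth et al. [8] discuss phase sequences used in practice. Comparison results for queues driven by periodic zero-one sequences, such as [9], do not cover a phase in which the service depends on the vehicles themselves.

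Our contributions, all for a single lane, are the following.

(i) For Bernoulli arrivals and one pedestrian platoon of random length, postponing the walk interval leaves the capacity unchanged and makes the overflow queue stochastically larger. Nevertheless, every later position has a mean delay at most that of the usual position. The inequality is strict outside two degenerate cases, and we bound the difference (Theorem 1).

(ii) For general arrivals with finite variance, mixed traffic and a fully occupied crossing, the usual position is strictly the worst once all phases are proportionally long, provided the protected slots alone can carry the demand (Theorem 2).

(iii) Among arrival distributions with finite variance, only the Bernoulli distributions satisfy the delay inequality for all phase lengths (Proposition 1).

(iv) We compute the gain in a long-cycle limit with few turning vehicles (Proposition 2). In one example the usual position causes 20% more delay than the last position.

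The main tool is a formula for the mean queue length in a periodic Lindley recursion. It separates a term that does not depend on the order of the phases from a bounded correction. We control the correction by a path-switching argument.

### Paper outline

Section 2 describes the model. Section 3 compares the positions of the walk interval, first for Bernoulli arrivals and then for general arrivals. Section 4 contains the examples, and Section 5 lists what remains open.

## 2 Detailed model description

We use the single-lane model of [17], with a movable walk interval.

**Assumption 1 (Signal settings).** Time is slotted. A cycle has $c=g_1+g_2+r$ slots, where $g_1,g_2,r\ge1$. In *setting* $j\in\{0,\dots,g_2\}$ the cycle consists, in this order, of

- $j$ protected green slots;
- a walk interval of $g_1$ green slots;
- $g_2-j$ protected green slots;
- $r$ red slots.

Setting $0$ is the order used in [17]. In setting $g_2$ the pedestrians go last.

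**Assumption 2 (Arrivals).** The numbers of arrivals per slot are independent copies of a random variable $Y$ with mean $\mu\in(0,1)$ and finite variance. Each vehicle turns with probability $p$, independently of everything else.

We write $\nu=1-\mu$, and we speak of *Bernoulli arrivals* if $Y\in\{0,1\}$. A slot is the departure headway of queued vehicles, so this case describes a lane on which vehicles do not arrive faster than they can depart.

**Assumption 3 (Pedestrian platoon).** Pedestrians occupy the crossing during the first $\Lambda$ slots of the walk interval. The variables $\Lambda\in\{0,\dots,g_1\}$ of different cycles are i.i.d. and independent of the vehicles. We put $q_i=\mathbb P(\Lambda\ge i)$.

**Assumption 4 (Departures).** In a red slot no vehicle departs and all arrivals join the queue. In a green slot that starts with a nonempty queue, all arrivals join the queue and the first vehicle departs, unless it turns and the crossing is occupied. In a green slot that starts with an empty queue, all arrivals pass without delay, with one exception: if the crossing is occupied, the first turning vehicle and all arrivals behind it join the queue.

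**Remark 1.** Assumption 3 allows every nonincreasing profile $q_1\ge\dots\ge q_{g_1}$. In [17] the slots are occupied independently of each other. The two models coincide when at most one $q_i$ lies strictly between $0$ and $1$. This covers the case $q_i=1$, used in most queue-length examples of [17], and the step profiles of [17, Section 4.2].

The direction of a vehicle matters only when it is first in line while the crossing is occupied. Such a vehicle departs at the latest in the next protected slot, hence before the next walk interval. We may therefore draw the directions afresh for each walk interval.

Let $K$ be the number of straight-going vehicles drawn before the first turning one. Then $\mathbb P(K\ge k)=(1-p)^k$, and $K$ is independent of the arrivals, of $\Lambda$, and of earlier cycles. With a long queue, the mean number of green slots lost per cycle is

$$
L=\mathbb E[(\Lambda-K)^+]=\sum_{i=1}^{g_1}q_i\bigl(1-(1-p)^i\bigr).
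$$

We have $L=0$ if and only if $pq_1=0$, and $L=g_1$ if and only if $p=q_{g_1}=1$.

Let $X_t$ be the steady-state queue length at the end of slot $t$. In setting $j$, we denote the overflow queue by $O_j$ and the queue at the start of the walk interval by $V_j$. By Little's law the mean delay, in slots, is

$$
\mathbb E[D_j]=\frac{T_j}{\mu c},\qquad T_j=\sum_{t=1}^c\mathbb E[X_t].
$$

We write $A_t$ for the number of arrivals in $t$ consecutive slots, counted from the start of the walk interval, and $R$ for the number of arrivals in a red period. The usual stochastic order is denoted by $\le_{\rm st}$.

## 3 Capacity, overflow queue, and mean delay

Subsections 3.1 and 3.2 prove our main result. Subsection 3.3 deals with general arrivals.

**Theorem 1.** *Suppose that the arrivals are Bernoulli and that*

$$
\mu c<g_1+g_2-L. \tag{3.1}
$$

*Then every setting is stable, and the following hold for $j=1,\dots,g_2$.*

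*(a) $O_{j-1}\le_{\rm st}O_j$.*

*(b) The mean delays satisfy*

$$
0\le \mathbb E[D_0]-\mathbb E[D_j]\le\frac{rL}{(1-\mu)c}.
$$

*(c) $\mathbb E[D_j]=\mathbb E[D_0]$ if and only if either $L=0$, or $L=g_1$ and $j=g_2$.*

We use two standard facts about a random walk $(Z_n)$ with $Z_0=0$, negative drift and finite variance. Its supremum has a finite mean [1, Chapter X], and this mean is given by Spitzer's identity [16]:

$$
\mathbb E\Bigl[\sup_{n\ge0}Z_n\Bigr]=\sum_{n\ge1}\frac1n\,\mathbb E[Z_n^+]. \tag{3.2}
$$

### 3.1 Capacity and overflow queue

The arrivals are Bernoulli in this subsection and the next. For real $x,u$ and $v\ge0$ we have

$$
\bigl((x+u)^+-v\bigr)^+=(x+u-v)^+\le\bigl((x-v)^++u\bigr)^+. \tag{3.3}
$$

**Lemma 1.** *Suppose that the walk interval starts with $x$ vehicles in the queue. After $t\le\Lambda$ slots the queue length is $(x+A_t-\min\{K,t\})^+$. At the end of the walk interval it is*

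$$
\bigl(x+A_{g_1}-g_1+(\Lambda-K)^+\bigr)^+.
$$

*Proof.* A slot without a blockage acts as $x\mapsto(x+Y-1)^+$. By (3.3), $t$ such slots give $\min\{t,x+A_t\}$ departures. While the crossing is occupied, the departures follow this process until $K$ vehicles have left, and then they stop. Their number is thus $\min\{K,t,x+A_t\}$, which gives the first claim. The second follows by applying (3.3) to the remaining $g_1-\Lambda$ slots. ∎

We now divide the cycle into $d=r+g_2+1$ *stages*. Each red slot and each protected slot is a stage, and the whole walk interval is one stage, denoted by $w$. Stage $i$ acts as $x\mapsto(x+\xi_i)^+$, where

$$
\xi_i=\begin{cases}Y&\text{for a red stage},\\ Y-1&\text{for a protected stage},\\ A_{g_1}-g_1+(\Lambda-K)^+&\text{for the walk stage.}\end{cases}
$$

The increments $(\xi_i)_{i\in\mathbb Z}$ are bounded and independent, and their laws have period $d$. The law of their sum over a cycle does not depend on $j$, and its mean is $\mu c-(g_1+g_2-L)$. So all settings have capacity $g_1+g_2-L$.

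Under (3.1), the steady-state queue length at the start of stage $i$ is

$$
Q_i=\sup_{k\le i}\,(\xi_k+\dots+\xi_{i-1}), \tag{3.4}
$$

where the empty sum is zero. All its moments are finite. We put

$$
Z_n=\xi_1+\dots+\xi_{nd},\qquad W=\sup_{n\ge0}Z_n.
$$

The law of $W$ is the same in all settings.

In setting $0$, the equality in (3.3) shows that the overflow queue itself satisfies a Lindley recursion, with increments distributed as $Z_1$. Therefore

$$
O_0\overset{d}{=}W,\qquad V_0\overset{d}{=}W+R, \tag{3.5}
$$

with $W$ and $R$ independent.

*Proof of Theorem 1(a).* Consider the map that takes one overflow queue to the next. It is a composition of nondecreasing stage maps. Passing from setting $j-1$ to setting $j$ moves a protected stage from just after the walk stage to just before it. If each stage keeps its increment, the inequality in (3.3) shows that this can only increase the map. Iterating from an empty queue and passing to the limit gives $O_{j-1}\le_{\rm st}O_j$. ∎

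The same argument applies to the map from the start of one walk interval to the start of the next. In that map, setting $0$ is obtained from setting $j$ by moving $j$ protected stages ahead of the red stages. Hence

$$
V_j\le_{\rm st}V_0. \tag{3.6}
$$

### 3.2 Comparison of the mean delays

Put $b_i=\mathbb E[\xi_i^+]$. Thus $b_i=\mu$ for a red stage and $b_i=0$ for a protected stage, while $b_w>0$ if and only if $L>0$.

#### 3.2.1 A formula for the mean delay

For integers $x\ge0$, define

$$
h(x)=\mathbb E\Bigl[\sum_{K<t\le\Lambda}(x+A_t-K)^+\Bigr].
$$

The next lemma uses the classical device of balancing the second moment over a cycle.

**Lemma 2.** *In every setting,*

$$
\nu T_j=\sum_{i\text{ red}}\bigl(\mathbb E[Q_i]+\mu\bigr)+\mathbb E[h(V_j)]
=r\,\mathbb E[O_j]+\tfrac12\mu r(r+1)+\mathbb E[h(V_j)]. \tag{3.7}
$$

*Moreover, for all $x\ge0$,*

$$
b_w/\mu\le h(x+1)-h(x)\le L. \tag{3.8}
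$$

*Proof.* Let $\psi(x)=x(x+1)/2$. By stationarity, $\nu T_j$ is the sum over a cycle of

$$
\mathbb E[\nu X_{t-1}+\psi(X_t)-\psi(X_{t-1})].
$$

We condition on $K$, $\Lambda$ and the history before slot $t$. There are two kinds of slots.

In a protected slot, and in slot $t$ of the walk interval if $t\le K$ or $t>\Lambda$, we have $X_t=(X_{t-1}+Y-1)^+$. The conditional mean of $\psi(X_t)-\psi(X_{t-1})$ is then $-\nu X_{t-1}$, so the slot contributes zero.

In every other slot, $X_{t-1}=u^+$ and $X_t=(u+Y)^+$ for an integer $u$ that is independent of $Y$. For a red stage $i$ we take $u=Q_i$. For $K<t\le\Lambda$ we take $u=V_j+A_{t-1}-K$, by Lemma 1. Such a slot contributes

$$
\nu u^++\mu(u+1)^+=\mathbb E[(u+Y)^+\mid u].
$$

Summing these contributions gives (3.7).

Next,

$$
h(x+1)-h(x)=\sum_t\mathbb P(K<t\le\Lambda,\ x+A_t\ge K)\le L.
$$

The event $A_{t-1}\ge K$ implies both $K<t$ and $x+A_t\ge K$. The sum is therefore at least

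$$
\sum_t\mathbb P(t\le\Lambda,\ A_{t-1}\ge K)=\frac1\mu\,\mathbb E[(A_\Lambda-K)^+].
$$

Finally, $\xi_w\le A_\Lambda-\min\{K,\Lambda\}$ and $A_\Lambda\le\Lambda$, so $\xi_w^+\le(A_\Lambda-K)^+$. ∎

Equation (3.7) shows the trade-off. Compared with setting $0$, the term $r\,\mathbb E[O_j]$ goes up and the term $\mathbb E[h(V_j)]$ goes down. To see which change is larger, we need an exact expression for the means.

#### 3.2.2 A decomposition of the mean queue length

We represent the queue length by a stack of *tokens*. Stage $k$ adds $\xi_k$ tokens on top if $\xi_k>0$. If $\xi_k<0$, it removes the top $|\xi_k|$ tokens, or all tokens if there are fewer. The top token has *depth* $1$. The stack is only a counting device: the vehicles still leave in order of arrival.

The depth of a token changes by the successive increments, and the token is removed as soon as this would make its depth nonpositive. By (3.1), every token is eventually removed.

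We place the stages on a circle by reading their indices modulo $d$. For distinct stages $i$ and $k$, let $[i,k)$ be the arc $i,i+1,\dots,k-1$. For an arc $J$, let $N_k(J)$ be the mean number of tokens that are created in one occurrence of stage $k$ and are removed in a stage of $J$, in whichever cycle. Then

$$
N_i[i,k)+N_i[k,i)=b_i. \tag{3.9}
$$

**Lemma 3.** *For every stage $i$,*

$$
\mathbb E[Q_i]=\mathbb E[W]+\sum_{k\ne i}N_k[i,k), \tag{3.10}
$$

*where $k$ runs over the other $d-1$ stages.*

*Proof.* For integers $k<i$, the number of tokens created in stage $k$ and still present at the start of stage $i$ is

$$
M_{k,i}=\Bigl(\min_{k\le l<i}(\xi_k+\dots+\xi_l)\Bigr)^+.
$$

This is also the amount by which the supremum in (3.4) increases when its range is extended from $\{k+1,\dots,i\}$ to $\{k,\dots,i\}$. Hence $Q_i=\sum_{k<i}M_{k,i}$, and periodicity gives

$$
\mathbb E[Q_i]=\sum_{k=i-d}^{i-1}\sum_{n\ge0}\mathbb E[M_{k,i+nd}]. \tag{3.11}
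$$

We need the following form of the cycle lemma of Dvoretzky and Motzkin [6]. If a real sequence $(x_k)$ has period $m$ and partial sums $s_k=x_1+\dots+x_k$, then

$$
\sum_{k=1}^m\Bigl(\min_{k\le l<k+m}(s_l-s_{k-1})\Bigr)^+=s_m^+. \tag{3.12}
$$

Indeed, if $s_m\le0$, all terms vanish. If $s_m>0$, put $a_k=\min_{l\ge k}s_l=\min_{k\le l<k+m}s_l$. The $k$th term is then $(a_k-s_{k-1})^+=a_k-a_{k-1}$, and $a_m-a_0=s_m$.

Apply (3.12) to the periodic extension of $(\xi_1,\dots,\xi_{nd})$. The cyclic shift that starts at $k$ has the same law as $(\xi_k,\dots,\xi_{k+nd-1})$. Taking expectations, we find

$$
n\sum_{k=1}^d\mathbb E[M_{k,k+nd}]=\mathbb E[Z_n^+].
$$

By (3.2) and periodicity,

$$
\mathbb E[W]=\sum_{k=i-d}^{i-1}\sum_{n\ge0}\mathbb E[M_{k,k+(n+1)d}]. \tag{3.13}
$$

Now subtract (3.13) from (3.11). The difference $M_{k,i+nd}-M_{k,k+(n+1)d}$ counts the tokens from stage $k$ that are removed in one of the stages $i+nd,\dots,k+(n+1)d-1$. It vanishes for $k=i-d$. For every other $k$, its sum over $n$ has mean $N_k[i,k)$. ∎

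#### 3.2.3 Where the tokens are removed

The next lemma says that a token created at the start of a suitable arc is at least as likely as any other token to be removed in that arc. The proof uses the path-switching idea of Karlin and McGregor [12], and the inequality resembles those of Fomin [7] for hitting probabilities. Paths can jump over each other in the walk stage, so we switch them only on an arc that avoids this stage. A maximum principle handles the rest of the cycle.

**Lemma 4.** *Let $i$ be a red stage, let $k\ne i$, and suppose that $J=[i,k)$ does not contain the walk stage. Then*

$$
b_i\,N_k(J)\le b_k\,N_i(J). \tag{3.14}
$$

*Proof.* Let $n_J$ be the number of protected stages in $J$. If $n_J=0$, both sides vanish, so we assume that $n_J\ge1$.

Let $f(x)$ be the probability that a token with depth $x\ge1$ at the end of stage $i$ is removed in $J$, in whichever cycle. Put $f^*=\sup_xf(x)$. Before a token can be removed in $J$, it must have depth at most $n_J$ at the end of some occurrence of stage $i$. By the strong Markov property, the supremum is therefore attained at some $x^*\le n_J$. We claim that $f(1)=f^*$.

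For a token with depth $x$ at the end of stage $i$, let $\alpha(x)$ be the probability that it is removed before the next occurrence of stage $k$. Let $\beta(x,y)$ be the probability that it reaches the start of that occurrence with depth $y\ge1$. We first show that

$$
\alpha(x)\beta(1,y)\le\alpha(1)\beta(x,y). \tag{3.15}
$$

Run two independent unreflected paths through the stages $i+1,\dots,k-1$, the first from $x$ and the second from $1$. The left-hand side of (3.15) is the probability that the first path reaches $0$, while the second stays positive and ends at $y$.

In each of these stages the increment takes one of two consecutive integer values. The difference between the paths therefore changes by at most one per stage. On the event just described, this difference starts at $x-1\ge0$ and is negative when the first path first reaches $0$. So the paths meet before that moment.

Exchanging the increments of the two paths after their first meeting is a probability-preserving involution. After the exchange, the first path stays positive and ends at $y$, and the second reaches $0$. This proves (3.15).

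Let $\tilde f(y)$ be the probability that a token with depth $y$ at the start of stage $k$ is removed in $J$. Such a token must first survive until the end of the next stage $i$, so $\tilde f(y)\le f^*$. We have

$$
f(x)=\alpha(x)+\sum_y\beta(x,y)\tilde f(y),\qquad 1=\alpha(x)+\sum_y\beta(x,y).
$$

Combining these relations for $x$ and for $1$ gives

$$
\begin{aligned}
&\alpha(1)\bigl(f^*-f(x)\bigr)-\alpha(x)\bigl(f^*-f(1)\bigr)\\
&\qquad=\sum_y\bigl[\alpha(1)\beta(x,y)-\alpha(x)\beta(1,y)\bigr]\bigl(f^*-\tilde f(y)\bigr)\ge0.
\end{aligned} \tag{3.16}
$$

Take $x=x^*$. Since $x^*\le n_J$, we have $\alpha(x^*)>0$, and it follows that $f(1)=f^*$.

A token created in the red stage $i$ has depth $1$, so $N_i(J)=b_if^*$. A token created in stage $k$ can be removed in $J$ only after surviving until the end of the next stage $i$. Hence $N_k(J)\le b_kf^*$, and (3.14) follows. ∎

#### 3.2.4 Completing the proof

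*Proof of Theorem 1(b).* Let $F_j=\sum_ib_i\mathbb E[Q_i]$ in setting $j$, and let $\tilde h(x)=\mu h(x)-b_wx$. Then (3.7) reads

$$
\mu\nu T_j=r\mu^2+F_j+\mathbb E[\tilde h(V_j)].
$$

By (3.8), the function $\tilde h$ is nondecreasing. Together with (3.6), this gives

$$
\mu\nu(T_0-T_j)\ge F_0-F_j. \tag{3.17}
$$

In setting $0$, number the red stages $1,\dots,r$, so that $w=r+1$. By (3.5), we have $\mathbb E[Q_i]=\mathbb E[W]+\sum_{k=1}^{i-1}b_k$ for $i\le r+1$. Hence

$$
F_0=\mathbb E[W]\sum_ib_i+\sum_{\{i,k\}}b_ib_k,
$$

where the last sum runs over unordered pairs of distinct stages. In setting $j$, Lemma 3 gives

$$
F_j=\mathbb E[W]\sum_ib_i+\sum_{\{i,k\}}\bigl(b_iN_k[i,k)+b_kN_i[k,i)\bigr).
$$

Both settings have the same numbers $b_i$, up to their order. Using (3.9), we obtain

$$
F_0-F_j=\sum_{\{i,k\}}\bigl(b_kN_i[i,k)-b_iN_k[i,k)\bigr). \tag{3.18}
$$

The right-hand side refers to setting $j$, and either member of a pair may be called $i$.

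A pair that contains a protected stage contributes zero. For a pair of a red stage and the walk stage, we take $k=w$. For two red stages, we choose the labels so that $[i,k)$ is the arc without the walk stage. In both cases the term is nonnegative by Lemma 4. Hence $T_j\le T_0$.

For the upper bound, (3.7), part (a), (3.6) and (3.8) give

$$
\nu(T_0-T_j)\le\mathbb E[h(V_0)]-\mathbb E[h(V_j)]\le L\bigl(\mathbb E[V_0]-\mathbb E[V_j]\bigr).
$$

Here $\mathbb E[V_0]=\mathbb E[W]+\mu r$ by (3.5), and $\mathbb E[V_j]\ge\mathbb E[W]$ by Lemma 3. Dividing by $\mu\nu c$ completes the proof. ∎

*Proof of Theorem 1(c).* If $L=0$, there are no blockages and all settings coincide. If $L=g_1$, the walk slots act as red slots, so settings $0$ and $g_2$ differ only by a shift in time.

Now let $L>0$, and suppose that $L<g_1$ or $j<g_2$. By (3.17) and (3.18), it suffices to find one pair for which (3.14) is strict. Let $i$ be the last red stage and let $k=w$. The stages between them are $j\ge1$ protected slots. In the notation of the proof of Lemma 4,

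$$
\alpha(1)=1-\mu^j,\quad\beta(1,1)=\mu^j,\quad\beta(2,1)=j\nu\mu^{j-1},\quad\alpha(2)=\alpha(1)-\beta(2,1).
$$

Since $1-\mu^j\le j\nu$, we get

$$
\alpha(1)\beta(2,1)-\alpha(2)\beta(1,1)=j\nu\mu^{j-1}-\mu^j(1-\mu^j)>0.
$$

Because $L<g_1$ or $j<g_2$, a token with depth $1$ at the start of the walk stage is removed before the next red period with positive probability. As $f^*>0$, this implies $\tilde f(1)<f^*$. Equation (3.16) with $x=2$ now gives $f(2)<f^*$.

Since $L>0$, the walk stage creates a token with positive probability. The top such token has depth $2$ at the end of the red period with positive probability: it suffices that there is an arrival in each intervening protected slot and exactly one in the red period. Hence $N_w(J)<b_wf^*$, and (3.14) is strict. ∎

### 3.3 General arrival distributions

We now allow every distribution in Assumption 2, including the Poisson distribution. Throughout this subsection we assume that

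$$
q_1=\dots=q_{g_1}=1,\qquad 0<p<1,\qquad \mu c<g_2. \tag{3.19}
$$

In every slot, $X_t\le(X_{t-1}+Y-\mathbf 1\{t\text{ is protected}\})^+$. The queue is thus dominated by a Lindley process with negative drift per cycle. It has a steady state with finite mean, in which it has almost surely been empty at some earlier time.

To describe long cycles, we fix positive integers $\bar g_1,\bar g_2,\bar r$ with sum $\bar c$ and take

$$
(g_1,g_2,r)=(n\bar g_1,n\bar g_2,n\bar r),\qquad\mu\bar c<\bar g_2. \tag{3.20}
$$

**Theorem 2.** *Assume (3.19) and (3.20), with $p$ and the law of $Y$ fixed. For all sufficiently large $n$,*

$$
\mathbb E[D_j]<\mathbb E[D_0]\qquad\text{for every }j=1,\dots,g_2.
$$

*Moreover,*

$$
\lim_{n\to\infty}\bigl(\mathbb E[D_0]-\mathbb E[D_{g_2}]\bigr)=\frac{\bar r}{\bar c}\cdot\frac{1-p}{p\mu}.
$$

We first adapt Lemma 2. Let $Y_b$ be distributed as $(Y-K)^+$, which is the queue formed in a walk slot that starts empty. Put

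$$
\Phi(x)=\frac{x^2}{2}+\frac{\mathbb E[(Y-1)^2]}{2\nu}\,x,\qquad\phi=\mathbb E[\Phi(Y)],\qquad\phi_b=\mathbb E[\Phi(Y_b)]\le\phi.
$$

We number the slots of the walk interval $1,\dots,g_1$, so that $X_0=V_j$. Let $B_t$ be the event that slot $t$ starts with a turning vehicle at the head of a nonempty queue.

**Lemma 5.** *Under (3.19),*

$$
\nu T_j=r\bigl(\mathbb E[O_j]+\phi\bigr)+\binom r2\mu+\sum_{t=1}^{g_1}\mathbb E\bigl[(X_{t-1}+\phi)\mathbf 1_{B_t}+\phi_b\mathbf 1\{X_{t-1}=0\}\bigr]. \tag{3.21}
$$

*Proof.* The increments $\Phi(X_t)-\Phi(X_{t-1})$ are integrable, because $X_{t-1}$ has finite mean and $Y$ has finite variance. Their sum over a cycle has mean zero. This follows from stationarity applied to $\min\{\Phi,m\}$, and dominated convergence as $m\to\infty$.

Given the state at the start of slot $t$, the mean of $\nu X_{t-1}+\Phi(X_t)-\Phi(X_{t-1})$ equals

- $0$ if a queued vehicle departs, or if the slot is protected and starts empty;
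- $X_{t-1}+\phi$ if the slot is red or $B_t$ occurs;
- $\phi_b$ in a walk slot that starts empty.

Summing over a cycle gives (3.21). ∎

Fix $\mu'\in(\mu,1)$ and put $\varepsilon(\ell)=\mathbb E[\sup_{u\ge\ell}(A_u-\mu'u)^+]$. By the strong law and dominated convergence, $\varepsilon(\ell)\to0$ as $\ell\to\infty$.

**Lemma 6.** *If $g_2/c\ge\mu'$, then $\mathbb E[O_0]\le\varepsilon(g_2)$ and $\mathbb E[V_{g_2}]\le\varepsilon(g_2)$. Moreover, for every $j$,*

$$
\min\{\mathbb E[O_j],\mathbb E[V_j]\}\le\varepsilon(\mu'\min\{r,g_1\}).
$$

*Proof.* The number of protected slots up to time $t$, minus $tg_2/c$, is periodic in $t$. Choose $t$ where it is maximal. Then, for every $u$, at least $\mu'u$ of the last $u$ slots are protected.

This time $t$ ends a maximal run of protected slots, say of length $\ell$, so $X_t$ is $O_j$ or $V_j$. For $j=0$ it is $O_0$, for $j=g_2$ it is $V_{g_2}$, and in both cases $\ell=g_2$. For every $j$, the run is preceded by at least $\min\{r,g_1\}$ unprotected slots, so $\ell\ge\mu'\min\{r,g_1\}$.

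If $X_t>0$, let $t-u$ be the last time at which the queue was empty. Slot $t-u+1$ cannot be protected, so $u>\ell$. Every protected slot among the last $u$ had a departure. Hence $X_t$ is at most the number of arrivals in these slots minus $\mu'u$, and $\mathbb E[X_t]\le\varepsilon(\ell)$. ∎

Let $C_t$ be the number of departures that would occur in the first $t$ walk slots without pedestrians. It equals $t$ until the queue empties and $V_j+A_t$ afterwards. The actual number of departures is $\min\{K,C_t\}$, so

$$
X_t=V_j+A_t-\min\{K,C_t\},\qquad X_{t-1}\mathbf 1_{B_t}=(V_j+A_{t-1}-K)\,\mathbf 1\{C_{t-1}\ge K\}. \tag{3.22}
$$

*Proof of Theorem 2.* All error terms below are uniform in $j$. Let $\sigma=\min\{t\ge K:A_t>K\}$. This variable has an exponentially decaying tail, so $\mathbb E[\sigma(K+A_\sigma)]<\infty$. The latter expectation depends on neither $n$ nor $j$.

Since $C_t\ge\min\{t,A_t\}$, the event $B_t$ occurs for all $t>\sigma$. The terms with $\phi$ and $\phi_b$ in the sum in (3.21) therefore add up to $g_1\phi+O(1)$.

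The events $\{C_{t-1}\ge K\}$ and $\{t>K\}$ coincide if $V_j\ge K$ or $t>\sigma$. By (3.22),

$$
\Bigl|\sum_{t=1}^{g_1}X_{t-1}\mathbf 1_{B_t}-\sum_{K<t\le g_1}(V_j+A_{t-1}-K)\Bigr|\le\sigma(K+A_\sigma).
$$

It follows that $\nu T_j=r\,\mathbb E[O_j]+L\,\mathbb E[V_j]+\gamma_n+O(1)$, where $\gamma_n$ does not depend on $j$.

Apply Lemma 6 with $\mu'=\bar g_2/\bar c$. It gives $\mathbb E[O_0]=o(1)$ and hence $\mathbb E[V_0]=\mu r+o(1)$. Thus

$$
\nu(T_0-T_j)=L\bigl(\mu r-\mathbb E[V_j]\bigr)-r\,\mathbb E[O_j]+o(n),\qquad L=g_1-\mathbb E[K]+o(1). \tag{3.23}
$$

By the same lemma, each $j\ge1$ falls under at least one of the following two cases.

*Case 1: $\mathbb E[O_j]=o(1)$.* A protected slot lowers the mean queue length by $\nu$ times the probability that it starts with a nonempty queue. Since $j\ge1$,

$$
\mathbb E[V_j]\le\mathbb E[O_j]+\mu r-\nu\,\mathbb P(R>0)=\mu r-\nu+o(1).
$$

Equation (3.23) gives $T_0-T_j\ge g_1-o(n)$.

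*Case 2: $\mathbb E[V_j]=o(1)$.* By (3.22) and $C_{g_1}\ge\min\{g_1,A_{g_1}\}$, the mean queue length at the end of the walk interval is $\mu g_1-\mathbb E[K]+o(1)$. This mean is an upper bound for $\mathbb E[O_j]$, with equality if $j=g_2$. Equation (3.23) gives

$$
\nu(T_0-T_j)\ge\mu r(g_1-\mathbb E[K])-r(\mu g_1-\mathbb E[K])+o(n)=\nu r\,\mathbb E[K]+o(n),
$$

again with equality if $j=g_2$.

In both cases $T_0>T_j$ for large $n$. The limit follows from Case 2 with $j=g_2$ and $\mathbb E[K]=(1-p)/p$. ∎

## 4 Examples

### 4.1 Special cases with Bernoulli arrivals

Consider a stable shared lane with $0<p<1$ and $q_1>0$, and let $j\ge1$. A token from the walk stage is removed in the first protected slot after the red period with positive probability. Lemma 3, applied to the first red stage, therefore gives $\mathbb E[O_j]>\mathbb E[W]=\mathbb E[O_0]$. In this case, **every later position of the walk interval has a strictly larger mean overflow queue and a strictly smaller mean delay than the usual one.**

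For a turning-only lane with $p=q_{g_1}=1$, Theorem 1(c) gives

$$
\mathbb E[D_j]<\mathbb E[D_0]=\mathbb E[D_{g_2}],\qquad 0<j<g_2.
$$

So the mean delay need not be monotone in $j$. In particular, part (b) of the theorem cannot be proved by moving the walk interval one slot at a time.

### 4.2 Several arrivals in one slot

Under Assumption 4, several vehicles may pass an empty stop line within one slot. If the walk interval is very short, this can reverse the comparison.

**Proposition 1.** *Suppose that $\mathbb P(Y\ge2)>0$. Fix $0<p<1$ and $r\ge1$, and let $g_1=1$ and $q_1=1$. Then $\mathbb E[D_0]<\mathbb E[D_{g_2}]$ for all sufficiently large $g_2$.*

*Proof.* Condition (3.19) holds for large $g_2$. For $g_1=1$, the sum in (3.21) equals

$$
p\,\mathbb E[V_j]+p\phi\,\mathbb P(V_j>0)+\phi_b\,\mathbb P(V_j=0).
$$

As $g_2\to\infty$, Lemma 6 gives $\mathbb E[O_0]\to0$ and $\mathbb E[V_{g_2}]\to0$. The second limit implies $\mathbb E[O_{g_2}]\to\mathbb E[Y_b]$. Since $V_0=O_0+R$, we obtain

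$$
\nu(T_{g_2}-T_0)\to r\bigl(\mathbb E[Y_b]-p\mu\bigr)+(\phi_b-p\phi)\,\mathbb P(R>0).
$$

We have $(Y-K)^+\ge Y\mathbf 1\{K=0\}$, with strict inequality when $K=1$ and $Y\ge2$. As $\Phi$ is increasing and $\Phi(0)=0$, both terms of the limit are positive. ∎

Theorem 1(b) therefore fails for every other arrival distribution allowed by Assumption 2. Some restriction on the phase lengths, such as the one in Theorem 2, is needed even for Poisson arrivals.

### 4.3 The size of the gain

The limit in Theorem 2 grows as $p$ decreases. When the mean number of turning vehicles per cycle is held fixed, the gain has the same order as the delay itself.

**Proposition 2.** *Assume (3.19) and (3.20), with the law of $Y$ fixed and $p=\theta/(\mu n)$ for a fixed $\theta>0$. Let $\tau$ be exponentially distributed with rate $\theta$. As $n\to\infty$,*

$$
\frac{\mathbb E[D_{g_2}]}{n}\to\frac1{2\nu\bar c}\,\mathbb E\bigl[(\bar r+(\bar g_1-\tau)^+)^2\bigr], \tag{4.1}
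$$

$$
\frac{\mathbb E[D_0]-\mathbb E[D_{g_2}]}{n}\to\frac1{\nu\bar c}\,\mathbb E\int_0^{\bar g_1}(\bar r+s-\tau)^+\,\mathbf 1\{\mu\tau<s\le\tau\}\,ds. \tag{4.2}
$$

*Proof.* Let $j\in\{0,g_2\}$. By Lemma 6, $V_j/n\to v$ in mean, where $v=\mu\bar r$ for $j=0$ and $v=0$ for $j=g_2$. Also, $K/n\to\mu\tau$ in distribution.

By the law of large numbers, the time needed to empty the queue without pedestrians, divided by $n$, tends to $v/\nu$ in probability. Hence $C_{\lfloor ns\rfloor}/n\to\min\{s,v+\mu s\}$ in probability. For $t=\lceil ns\rceil$ with $0<s\le\bar g_1$, equation (3.22) gives, in distribution,

$$
n^{-1}X_{t-1}\mathbf 1_{B_t}\to(v+\mu s-\mu\tau)^+\mathbf 1\{s>\mu\tau\},\qquad n^{-1}O_{g_2}\to\mu(\bar g_1-\tau)^+.
$$

These variables are bounded by $(V_j+A_{g_1})/n$, which converges in mean. Their expectations therefore converge too, and are bounded uniformly in $s$.

The terms with $\phi$ and $\phi_b$ in (3.21) are $O(n)$, and $\mathbb E[O_0]=o(1)$. For both settings we conclude that

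$$
\frac{\nu T_j}{\mu n^2}\to\frac{\bar r^2}2+\mathbb E\int_0^{\bar g_1}(\bar r+s-\tau)^+\,\mathbf 1\{s>a\tau\}\,ds,
$$

with $a=\mu$ for $j=0$ and $a=1$ for $j=g_2$. This gives (4.1) and (4.2). ∎

As an illustration, take three phases of equal length, $\bar g_1=\bar g_2=\bar r=1$, and let $\mu=1/4$. Let $\theta=1$, so that on average one turning vehicle arrives per walk interval. The limit in (4.1) is then $1/(\nu\bar c)$. With $y(s)=\min\{4s,1+s\}$, we find

$$
\lim_{n\to\infty}\frac{\mathbb E[D_0]}{\mathbb E[D_{g_2}]}=1+\int_0^1(y(s)-s)e^{-y(s)}\,ds=\frac{19}{16}+\frac9{16}e^{-4/3}-e^{-2}\approx1.200.
$$

**In this limit, letting the pedestrians go first causes 20% more vehicle delay than letting them go last**, with the same walk time and the same cycle length.

## 5 Conclusion and discussion

For one lane with Bernoulli arrivals and a single pedestrian platoon, the start of the green period is the best position of the walk interval for the overflow queue and the worst position for the mean delay. This holds at every stable load. The overflow queue, which determines the mean delay in the regular FCTL queue, is thus a misleading criterion for the order of the phases. For other arrival distributions, the delay comparison holds under the long-cycle assumptions of Theorem 2 and can fail for a walk interval of one slot.

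Three questions remain open. First, we have identified the worst position for the mean delay, but not the best one. Second, our proof does not cover pedestrians who occupy the slots independently with a constant probability $q<1$, because the walk interval then no longer acts as a single Lindley step. Third, with several lanes the paths can jump over each other in the protected slots as well, so Lemma 4 would need a different argument.

**Discussion.** We have only considered vehicle delay at an isolated intersection. An early walk interval may be preferred for pedestrian safety, and platoons from an upstream signal may change the comparison. Neither effect is part of the model.
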